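\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ts}{\Theta^{\star}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\That}{\widehat{\Theta}}
\newcommand{\veps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning generalized linear dynamical systems with flat links:\\ the optimal dependence on the stability margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

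\begin{abstract}
We study recovery of the matrix $\Ts$ in the system $x_{t+1}=\sigma(\Ts x_t)+\veps_t$ from one trajectory of length $n$, under the diagonal Lyapunov condition $\Theta^{\star\top}K\Ts\preceq\rho K$ of Foster, Rakhlin and Sarkar. Their fast rate requires the slope of $\sigma$ to be bounded below everywhere. The one exception is the ReLU with Gaussian noise, for which their bound is exponential in $1/(1-\rho)$. We show that a reweighted convex estimator has squared error $O\big((1-\rho)^{-(\kappa-1)/2}/n\big)$, where $\kappa=\max\{\tr K,4\}$. This holds for every monotone Lipschitz link that is not flat at the origin, and for all isotropic subgaussian noise satisfying a density lower bound. The condition on the link is necessary. For the ReLU with Gaussian noise, $K=I$, $d\ge4$ and $\rho\geq 1/2$, we determine the minimax rate at confidence $1-\delta$ to be $e^{\pm O(d)}(1-\rho)^{-(d-1)/2}\log(1/\delta)/n$. We also show that the exponent must grow like $\frac12\tr K$ even in dimension four.
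\end{abstract}

\section{Introduction}

A generalized linear dynamical system evolves according to
\begin{equation}\label{eq:system}
x_{t+1}=\sigma(\Ts x_t)+\veps_t,\qquad x_0=0,
\end{equation}
where $\Ts\in\R^{d\times d}$ is unknown, $\sigma$ is a known monotone link acting on each coordinate, and the $\veps_t$ are independent and centered. The goal is to estimate $\Ts$ from $x_1,\dots,x_{n+1}$.

\citet{frs} studied this problem when $\Theta^{\star\top}K\Ts\preceq\rho K$ for a diagonal $K\succeq I$ and some $\rho<1$. Their main theorem gives prediction error of order $n^{-1/2}$ for all monotone Lipschitz links. It gives the fast rate $1/n$, and recovery of $\Ts$, only for \emph{expansive} links, whose slope is bounded below on the whole line. This excludes the ReLU, $\tanh$, and every link that saturates. They treat the ReLU with Gaussian noise separately, at the cost of a factor $\exp(8\rho\tr K/(1-\rho))$, and they leave open whether exponential dependence on $1/(1-\rho)$ is needed. We answer two questions.
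\begin{itemize}
\item For which links can $\Ts$ be recovered at the fast rate?
\item If the link is not expansive, how does the sample complexity depend on the stability margin $1-\rho$?
\end{itemize}

\subsection{On the difficulty of flat links}\label{sec:difficulty}

Suppose that the first $d-1$ units of a ReLU system each feed back on themselves with gain close to one, and that the last unit has negative weights on all of them. The first $d-1$ coordinates are then usually large and positive. The last unit is switched on only during the rare visits of the state to the origin, and at all other times its output is pure noise.

Two things are needed in such a system. The first is a sharp bound on the frequency $p$ of informative steps. A step whose conditional mean is $\mu$ is informative with probability at least about $e^{-\|\mu\|^2}$. Inserting the \emph{typical} value of $\|\mu\|^2$, as \citet{frs} do, gives an exponentially small bound. But a contracting system behaves at worst like a random walk in a ball of radius about $(1-\rho)^{-1/2}$, and such a walk spends a polynomial fraction of its time near the origin. The second is an estimator that exploits this. An unweighted estimating equation collects signal from $np$ steps and noise from all $n$ steps, which suggests an error of $1/(np^2)$ where one hopes for $1/(np)$.

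\subsection{Contributions}

\begin{itemize}
\item We prove the fast rate and parameter recovery for every monotone Lipschitz link that is not flat at the origin, for noise with a density lower bound (Theorem~\ref{thm:main}). The estimator solves a convex program in time nearly linear in $n$ and does not need to know $\rho$. The condition on the link is necessary, and the condition on the noise cannot simply be dropped (Proposition~\ref{prop:necessary}).
\item The dependence on the margin is $(1-\rho)^{-(\kappa-1)/2}$ with $\kappa=\max\{\tr K,4\}$. For the ReLU, this replaces an exponential by a polynomial.
\item The exponent is exactly optimal for $K=I$ in every dimension $d\ge4$. In dimension four it is optimal to within an additive $1/2$ for every value of $\tr K$ (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related work}

For expansive links, \citet{so} obtained guarantees comparable to those of \citet{frs}. \citet{knjn} removed the mixing time from the rate, and \citet{zt} proved near-optimal excess risk bounds for least squares. For the ReLU, \citet{knjn} showed that $e^{\Omega(d)}$ samples are needed even when $\|\Ts\|_\op\le1/2$. That result concerns a fixed margin. To our knowledge, it and the upper bound of \citet{frs} were the best results for the ReLU.

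Other work relaxes expansivity or excitation in different settings. \citet{hell} treat a sinusoidal link given many independent trajectories. \citet{zwz} prove almost sure adaptive control guarantees that cover links such as $\tanh$. \citet{siriya} study linearly parametrized systems in which only a region of the state space is informative.

Our occupation bound uses the method of power-law Lyapunov functions, due to \citet{lamperti}; see \citet{mpw}, where the ratio of total to radial noise variance plays the role of a dimension. The convex loss that we reweight is the matching loss of \citet{ahw}. Downweighting large regressors is a familiar device in robust time series analysis \citep{ling}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_K^2=x^\top Kx$, and $y_\pm=\max\{\pm y,0\}$, applied to each coordinate. The rows of $\Ts$ are $\ts_1,\dots,\ts_d$, and $d\geq 2$. The letter $C$ denotes absolute constants. The letter $B\geq1$ denotes quantities that depend only on the parameters $\tau,L,\kappa$ defined below, and that satisfy $B\le C^{\kappa}$ when the noise is standard Gaussian. Both may change from line to line. In particular, $B$ never depends on $\rho$ or $n$.

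\section{Stability, Occupation, and Weighted Lower Isometry}\label{sec:isometry}

For an expansive link, recovery follows once the empirical covariance of the states is well conditioned. For a link with flat parts, the lower bound must hold after the link is applied. We use four assumptions. The first two are those of \citet{frs}, up to an absolute constant in $\tau$.

\begin{assumption}\label{ass:noise}
The $\veps_t$ are independent, with mean zero and covariance $I$. For some $\tau\ge1$ and all $v\in\R^d$, they satisfy $\E e^{\ip{v}{\veps_t}}\le e^{\tau^2\|v\|^2/2}$.
\end{assumption}

\begin{assumption}\label{ass:system}
Each coordinate $\sigma_j$ of the link is non-decreasing and $1$-Lipschitz, with $\sigma_j(0)=0$. There are $K=\operatorname{diag}(k_1,\dots,k_d)\succeq I$ and $\rho\in(0,1)$ with $\Theta^{\star\top}K\Ts\preceq\rho K$. The learner knows numbers $W\ge\|\Ts\|_F$ and $\kappa\ge\max\{\tr K,4\}$.
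\end{assumption}

The Lyapunov condition implies $\|\Ts\|_F^2\le\tr K$, so $W=\sqrt\kappa$ is always allowed. The next assumption replaces expansivity.

\begin{assumption}\label{ass:link}
There is $\zeta\in(0,1]$ such that $\sigma_j(y)-\sigma_j(-y)\ge\zeta y$ for all $j$ and all $y\in[0,W]$.
\end{assumption}

By monotonicity, such a $\zeta$ exists exactly when $\liminf_{y\downarrow0}(\sigma_j(y)-\sigma_j(-y))/y>0$ for all $j$. It is therefore a condition at a single point. The ReLU has $\zeta=1$, and both $\tanh$ and the clipped ReLU $\min\{y_+,1\}$ admit $\zeta=1/\max\{1,W\}$.

\begin{assumption}\label{ass:density}
There is $L\ge1$ such that the orthogonal projection of each $\veps_t$ on each two-dimensional subspace has a law that dominates the measure $e^{-L(1+\|z\|^2)}\,dz$.
\end{assumption}

For standard Gaussian noise we take $\tau=1$ and $L=2$. Assumption~\ref{ass:density} also holds for any isotropic noise with an independent $\mathcal N(0,\nu I)$ component, with $L=O(1/\nu)$.

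Define
\begin{equation}\label{eq:defs}
a=\frac{\kappa-1}{2},\qquad
\omega(x)=\Big(1+\frac{\|x\|^2}{\kappa}\Big)^{-(a-1/8)},\qquad
N=n(1-\rho)^a,\qquad \Lambda=\|K\|_\op^{\kappa/2}.
\end{equation}
The function $\omega$ is our sample weight and $N$ is the effective sample size.

\begin{theorem}[Weighted lower isometry]\label{thm:isometry}
Let Assumptions \ref{ass:noise}--\ref{ass:density} hold. Fix a row $j$, a radius $r\in(0,1]$ and $\delta\in(0,1/2]$, and suppose that $N\ge B\zeta^{-4}\log\frac{2}{\zeta(1-\rho)\delta}$. With probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le W$ and $\|\theta-\ts_j\|=r$ satisfies
\[
\sum_{t=1}^n\omega(x_t)\big(\sigma_j(\ip{\theta}{x_t})-\sigma_j(\ip{\ts_j}{x_t})\big)^2
\ \ge\ \frac{\zeta^4r^2}{B}\Big(N+\frac1\Lambda\sum_{t=1}^n\omega(x_t)^2\|x_t\|^2\Big).
\]
\end{theorem}

The sum on the right is the variance of the noise in the weighted estimating equation. The signal thus dominates both $N$ and this variance, which avoids the quadratic loss described in Section~\ref{sec:difficulty}.

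The proof is in Appendix~\ref{app:isometry} and proceeds in three steps. First, a transition is informative about row $j$ if the state is near the origin, or if unit $j$ responds to the current noise. Second, when unit $j$ does not respond, the other $d-1$ units annihilate one direction of the noise. The energy $\|x\|_K^2$ then grows no faster than for a random walk in dimension $\kappa-1$, and a perturbed Green's function of that walk has positive drift. Third, this function is bounded, so its positive drift must be offset by informative transitions.

\section{Algorithms for systems with flat links}\label{sec:algorithm}

\paragraph{Background: the matching loss.}
Let $\Sigma_j(y)=\int_0^y\sigma_j$. The function $\theta\mapsto\Sigma_j(\ip\theta x)-y\ip\theta x$ is convex, with gradient $(\sigma_j(\ip\theta x)-y)x$. The GLMtron algorithm of \citet{kkks}, which \citet{frs} apply to \eqref{eq:system}, is gradient descent on the average of these losses. We weight the terms of the average.

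\subsection{Algorithm and guarantees}

\begin{algorithm}[h]
\caption{Weighted matching loss minimization}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{input:} trajectory $x_1,\dots,x_{n+1}$ and bounds $W$, $\kappa$.
\For{$j=1,\dots,d$}
\State Let $\mathcal L_j(\theta)=\sum_{t=1}^n\omega(x_t)\big[\Sigma_j(\ip\theta{x_t})-x_{t+1,j}\ip\theta{x_t}\big]$.
\State Find $\widehat\theta_j$ with $\|\widehat\theta_j\|\le W$ and $\mathcal L_j(\widehat\theta_j)\le\min_{\|\theta\|\le W}\mathcal L_j(\theta)+1$.
\EndFor
\State \textbf{return} the matrix $\That$ with rows $\widehat\theta_1,\dots,\widehat\theta_d$.
\end{algorithmic}
\end{algorithm}

On the feasible ball, $|\mathcal L_j|\le M:=2+(1+W)^2\sum_{t\le n+1}\|x_t\|^2$. The ellipsoid method therefore finds $\widehat\theta_j$ with $O(d^2\log M)$ evaluations of $\mathcal L_j$ and its gradient \citep[Section 2.2]{bubeck}. The total cost is $O(nd^4\log M)$ arithmetic operations and evaluations of $\sigma_j$ and $\Sigma_j$.

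Let $\mathcal E(\Theta)=\frac1n\sum_{t=1}^n\|\sigma(\Theta x_t)-\sigma(\Ts x_t)\|^2$ be the in-sample prediction error. The following is our main result.

\begin{theorem}[Fast rate without expansivity]\label{thm:main}
Let Assumptions \ref{ass:noise}--\ref{ass:density} hold, let $\delta\in(0,1/2]$, and put $A=B\zeta^{-8}\|K\|_\op^{\kappa/2}$. If $n\ge A(1-\rho)^{-(\kappa-1)/2}\log\frac2{(1-\rho)\delta}$, then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:main} satisfies
\[
\|\That-\Ts\|_F^2\le\frac{A}{(1-\rho)^{(\kappa-1)/2}}\cdot\frac{\log(1/\delta)}n
\qquad\text{and}\qquad
\mathcal E(\That)\le\frac{A}{(1-\rho)^{(\kappa+1)/2}}\cdot\frac{\log(1/\delta)}n .
\]
For standard Gaussian noise, $A\le\zeta^{-8}(C\|K\|_\op)^{\kappa/2}$.
\end{theorem}

The next theorem shows that the exponent in the parameter bound cannot be lowered when $K=I$, and that $\tr K$ cannot be replaced by the dimension.

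\begin{theorem}[Lower bounds for the ReLU]\label{thm:lower}
Let $\sigma$ be the ReLU, $\veps_t\sim\mathcal N(0,I)$, $\rho\in[1/2,1)$ and $\delta\in(0,1/8]$. Consider either of the following cases.
\begin{enumerate}
\item[(i)] $d\ge4$, $K=I$, $b=(d-1)/2$ and $c=26^{-d}$.
\item[(ii)] $d=4$, $K=\operatorname{diag}(1,1,\kappa-3,1)$ with $\kappa>4$, $1<b<(\kappa-2)/2$, and $c>0$ a suitable constant depending only on $\kappa$ and $b$.
\end{enumerate}
If $n\ge(1-\rho)^{-b-1}\log(1/\delta)$, then for every estimator $\That$ there is a $\Ts$ with $\Theta^{\star\top}K\Ts\preceq\rho K$ such that, with probability at least $\delta$,
\[
\|\That-\Ts\|_F^2\ge\frac{c}{(1-\rho)^b}\cdot\frac{\log(1/\delta)}n .
\]
\end{theorem}

Thus, for Gaussian ReLU systems with $\|\Ts\|_\op^2\le\rho$, where $\rho\geq1/2$ and $d\ge4$, the minimax squared error for large $n$ is
\[
e^{\pm O(d)}\,(1-\rho)^{-(d-1)/2}\,\frac{\log(1/\delta)}{n}.
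\]
Neither of our two additional assumptions can be removed.

\begin{proposition}\label{prop:necessary}
(i) Fix $W>0$ and $\rho\in(0,1)$. Let the noise be standard Gaussian, and let $\sigma$ be a link as in Assumption~\ref{ass:system} for which Assumption~\ref{ass:link} fails. For every $A>0$ there are arbitrarily large $n$ at which every estimator has $\|\That-\Ts\|_F^2\ge A/n$ with probability at least $1/8$, for some $\Ts$ satisfying Assumption~\ref{ass:system} with $K=I$.

(ii) There are two ReLU systems with $d=4$, satisfying Assumptions \ref{ass:noise}--\ref{ass:link} with the same noise law, such that for every $n$ every estimator has $\|\That-\Ts\|_F\ge1/3$ with probability at least $3/8$ on one of them.
\end{proposition}

\paragraph{Detailed comparison with related work.}
For a non-expansive link other than the ReLU, Theorem 2 of \citet{frs} gives prediction error of order $n^{-1/2}$ and no recovery guarantee. Theorem~\ref{thm:main} gives order $1/n$ for both. For the ReLU with Gaussian noise, their Theorem 3 bounds the squared error by a multiple of
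\[
e^{8\rho R}\cdot\frac{W^2d^2R^2}{(1-\rho)^2}\cdot\frac{\log^2(2Rn/\delta+1)}{n},\qquad R=\frac{\tr K}{1-\rho}.
\]
Our bound is polynomial in $1/(1-\rho)$ and has no factor of $\log n$. For $K=I$, the logarithm of the constant in front of $1/n$ falls from about $8\rho d/(1-\rho)$ to its true value $\frac{d-1}2\log\frac1{1-\rho}+O(d)$. The lower bound of \citet{knjn} on this logarithm was $\Omega(d)$.

Earlier bounds remain better in some regimes. For an expansive link one should use the bound of \citet{knjn}, which is polynomial in $d$ and does not need Assumption~\ref{ass:density}. The slow prediction rate of \citet{frs} has polynomial constants, so it is preferable for small $n$. Their ReLU constant can also be smaller than ours when $1/(1-\rho)=O(\log(2\|K\|_\op))$.

\section{Discussion}

Flat parts of the link make slow mixing costly, but the cost is polynomial, and its degree is governed by the trace of the Lyapunov matrix. We have not determined the optimal exponent for $d\le3$, or closed the gap of $1/2$ in Theorem~\ref{thm:lower}(ii). For non-Gaussian noise our constant $B$ is exponential in a polynomial of $(\tau,L,\kappa)$, which is probably wasteful. Our lower bounds concern parameter recovery only, and we do not know whether an efficient algorithm can attain prediction error $1/n$ with polynomial constants.

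\appendix

\section{Basic technical results}

For $t\ge1$ let
\[
\mu_t=\sigma(\Ts x_{t-1}),\qquad V_t=\|\mu_t\|_K^2,\qquad w_t=1+V_t/\kappa ,
\]
so that $x_t=\mu_t+\veps_{t-1}$ and $V_1=0$. We write $\E_t$ for expectation given $x_0,\dots,x_{t-1}$, and call a sequence \emph{predictable} if its $t$-th term is a function of these states. Sums over $t$ run from $1$ to $n$ unless stated otherwise. Since $K$ is diagonal and $|\sigma_j(y)|\le|y|$,
\begin{equation}\label{eq:contract}
V_{t+1}\le\|\Ts x_t\|_K^2\le\rho\|x_t\|_K^2 .
\end{equation}

\begin{lemma}\label{lem:mart}
Let $\ell\ge1$. Each of the following inequalities holds with probability at least $1-e^{-\ell}$.
\begin{enumerate}
\item[(i)] If $X_t\in[0,1]$ is a function of $x_0,\dots,x_t$, then $\sum X_t\ge\frac12\sum\E_tX_t-\ell$, and $\sum X_t\le2\sum\E_tX_t+\ell$.
\item[(ii)] If $v_t\in\R^d$ is a function of $x_0,\dots,x_t$ and $\lambda>0$ is fixed, then $\sum\ip{v_t}{\veps_t}\le\frac{\lambda\tau^2}2\sum\|v_t\|^2+\ell/\lambda$, for any fixed finite range of $t$.
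\item[(iii)] If $\Phi_t\in[0,b]$ and $g_t,h_t\ge0$ are predictable and $\E_t\Phi_{t+1}\ge\Phi_t+g_t-h_t$, then $\sum g_t\le2\sum h_t+4b\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are Markov's inequality for the usual exponential supermartingales. For (i), use $\E e^{-X}\le e^{-\E X/2}$ and $\E e^X\le e^{2\E X}$ for $X\in[0,1]$. For (iii), let $Z_t=2b-\Phi_t\in[b,2b]$. Then
\[
\E_tZ_{t+1}\le Z_t-g_t+h_t\le Z_t\exp\big(-g_t/(2b)+h_t/b\big).
\]
Hence $\E\exp\big(\sum g_t/(2b)-\sum h_t/b\big)\le2$, and Markov's inequality applies.
\end{proof}

\begin{lemma}\label{lem:moment}
For $|b|\le\kappa$ we have $\E_t(1+\|x_t\|^2/\kappa)^b\le(12\tau^2)^\kappa(1+\|\mu_t\|^2/\kappa)^b$.
\end{lemma}

\begin{proof}
Write $\veps=\veps_{t-1}$ and let $g\sim\mathcal N(0,I)$ be independent of it. Then
\begin{equation}\label{eq:square}
\E e^{\|\veps\|^2/(4\tau^2)}=\E e^{\ip g\veps/(\sqrt2\tau)}\le\E e^{\|g\|^2/4}=2^{d/2}.
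\end{equation}
Since $1+y\le4\tau^2e^{y/(4\tau^2)}$ and $d\le\kappa$, this gives $\E(1+\|\veps\|^2/\kappa)^\kappa\le(4\sqrt2\tau^2)^\kappa$. Now use $1+\|y+z\|^2\le2(1+\|y\|^2)(1+\|z\|^2)$ after scaling by $\kappa^{-1/2}$. Apply it to $x_t=\mu_t+\veps$ if $b\ge0$, and to $\mu_t=x_t-\veps$ if $b<0$.
\end{proof}

The next lemma is a version of the upper isometry bound of \citet{frs}.

\begin{lemma}\label{lem:energy}
If $\ell\ge1$ and $n\ge\ell/(1-\rho)$, then with probability at least $1-2e^{-\ell}$,
\[
\frac1n\sum w_t\le\frac{25\tau^2}{1-\rho}\qquad\text{and}\qquad\frac1n\sum\|x_t\|^2\le\frac{64\tau^2\kappa}{1-\rho}.
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:contract} gives $(1-\rho)\sum V_t\le\sum2\rho\ip{K\mu_t}{\veps_{t-1}}+\sum\|\veps_{t-1}\|_K^2$. We have $\|K\mu_t\|^2\le\kappa V_t$. By Lemma~\ref{lem:mart}(ii) with $\lambda=(1-\rho)/(4\tau^2\kappa)$, the first sum on the right is at most $\frac{1-\rho}2\sum V_t+4\tau^2\kappa n$. The one-dimensional case of \eqref{eq:square} and Jensen's inequality give $\E\exp(\|\veps_t\|_K^2/(4\tau^2\kappa))\le\sqrt2$. So the second sum is at most $4\tau^2\kappa(n+\ell)\le8\tau^2\kappa n$ with probability at least $1-e^{-\ell}$. Thus $\sum V_t\le24\tau^2\kappa n/(1-\rho)$. Both claims follow, using $\|x_t\|^2\le2V_t+2\|\veps_{t-1}\|_K^2$ for the second.
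\end{proof}

\section{Proofs from Section \ref{sec:isometry}}\label{app:isometry}

We may assume $\rho\ge1/2$. Raising $\rho$ to $1/2$ preserves Assumption~\ref{ass:system} and changes $N$ by a factor of at most $2^a$, which is absorbed in $B$. Fix the row $j$ and write $\ts=\ts_j$ and $\alpha=\|\ts\|$. Taking traces in the Lyapunov condition gives $k_j\alpha^2\le\kappa$, and also $k_j\le\kappa$.

We measure the response of unit $j$ to the noise by the predictable quantity
\[
\gamma_t=\frac{k_j}\kappa\,\E_t\big[\ip\ts{\veps_{t-1}}\,\sigma_j(\ip\ts{x_t})\big].
\]
Put $\beta=1/(768L\tau^2)$, and call time $t$ \emph{active} if $\gamma_t>\frac\beta{16\kappa}w_t^{-\beta}$.

\subsection{Informative transitions}

For $\|\theta\|\le W$ with $\|\theta-\ts\|=r\le1$, define
\[
g_\theta(x)=\min\big\{1,\ |\sigma_j(\ip\theta x)-\sigma_j(\ip\ts x)|/r\big\}.
\]
Part (a) below extends an estimate of \citet{frs} for the Gaussian ReLU. Part (b) does not deteriorate as the state grows.

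\begin{lemma}\label{lem:info}
(a) $\E_tg_\theta(x_t)\ge\frac{\zeta^2}{16}e^{-L(9+2V_t)}$.\quad
(b) If $\gamma_t>0$, then $\E_tg_\theta(x_t)\ge(\gamma_t/(2\tau))^{48L\tau^2}$.
\end{lemma}

\begin{proof}
The function $g_\theta$ depends only on the projection of $x$ on a plane containing $\theta$ and $\ts$. We work in this plane and take derivatives of links to be Borel functions with values in $[0,1]$.

(a) Let $u=(\theta-\ts)/r$ and $\theta_y=\ts+y(\theta-\ts)$ for $y\in[0,1]$. On the disc $\|z\|\le2$, the quantity truncated in $g_\theta$ is at most $2$, so
\[
g_\theta(z)\ge\frac12|\ip uz|\int_0^1\sigma_j'(\ip{\theta_y}z)\,dy .
\]
For all but at most one $y$ we have $0<\|\theta_y\|\le W$. The disc contains a square $[-1,1]^2$ aligned with $\theta_y$. By Assumption~\ref{ass:link}, the integral of $\sigma_j'(\ip{\theta_y}z)$ over this square is at least $2\zeta$. The part of the disc where $|\ip uz|<\zeta/8$ has area at most $\zeta$. Hence the integral of $g_\theta$ over the disc is at least $\zeta^2/16$. By Assumption~\ref{ass:density}, the conditional law of the projection of $x_t$ dominates $e^{-L(9+2\|\mu_t\|^2)}dz$ on the disc. Finally, $\|\mu_t\|^2\le V_t$.

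(b) Write $\gamma=\gamma_t$. Since $\gamma>0$, we have $\alpha>0$. Let $Z=\ip\ts{\veps_{t-1}}/\alpha$ and
\[
F(z)=\big(\sigma_j(\ip\ts{\mu_t}+\alpha z)-\sigma_j(\ip\ts{\mu_t})\big)/\alpha .
\]
Then $F$ is non-decreasing and $1$-Lipschitz, $F(0)=0$, and $\gamma=(k_j\alpha^2/\kappa)\E_t[ZF(Z)]$. It follows that $\gamma\le\E_t[ZF(Z)]\le1$ and $\alpha\ge\sqrt\gamma\ge\gamma$. Let $M=4\tau\sqrt{\log(2\tau/\gamma)}\ge3$. By Cauchy--Schwarz and the subgaussian tail bound,
\[
\E[Z^2\one\{|Z|>M\}]\le4\sqrt2\,\tau^2e^{-M^2/(4\tau^2)}\le\gamma/2 .
\]
As $\E|Z|\le1$, we conclude that $F(M)-F(-M)\ge\gamma/2$.

Let $z=(z_1,z_2)$ be orthonormal coordinates of the projected noise, with $z_1=Z$. Then $\ip{\theta-\ts}{x_t}=r\,l(z)$ for an affine function $l$ with unit gradient. Put $h=\gamma^2/(24M)$ and $h'=rh/\alpha\le h/\gamma\le1$. By monotonicity,
\[
g_\theta(x_t)\ge\frac h{h'}\int_{z_1}^{z_1+h'}F'\quad\text{if }l(z)\ge h,
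\qquad
g_\theta(x_t)\ge\frac h{h'}\int_{z_1-h'}^{z_1}F'\quad\text{if }l(z)\le-h .
\]
Both right sides are at most $h\le1$, so the truncation does not affect these bounds. Integrate over $z\in[-M-1,M+1]\times[-1,1]$. By Fubini's theorem, the integral of $g_\theta$ is at least
\[
h\int_{[-M,M]\times[-1,1]}F'(z_1)\,\one\{|l(z)|\ge h+h'\}\,dz\ \ge\ h\big(\gamma-6M(h+h')\big)\ \ge\ \frac{\gamma^3}{48M}.
\]
Here we used that the excluded strip has width $2(h+h')$ and that the smaller rectangle has diameter at most $3M$. On the larger rectangle, the law of $z$ dominates $e^{-2LM^2}dz$. Moreover, $e^{M^2/4}\ge\gamma^{-3}$ and $e^{3M^2/4}\ge48M$. So $\E_tg_\theta(x_t)\ge e^{-3LM^2}$, which is the claim.
\end{proof}

\subsection{Occupation of the informative set}

For $w\ge1$ define
\[
\psi(w)=w^{-a}+w^{-a-\beta},\qquad\Psi(w)=\int_w^\infty\psi .
\]
The function $\Psi$ is convex and decreasing. It takes values in $[0,4]$ because $a\ge3/2$. Also let
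\[
H_t=w_t^{-a-\beta}+(1-\rho)w_t^{1-a},\qquad H=\sum H_t .
\]

\begin{lemma}\label{lem:drift}
Let $s=(C\tau^8\kappa^2/\beta)^8$ for a large enough absolute constant $C$. Then
\[
\E_t\Psi(w_{t+1})-\Psi(w_t)\ge\frac\beta{12\kappa}H_t-4w_t^{-a}\,\one\{t\text{ is active or }w_t<s\}.
\]
\end{lemma}

\begin{proof}
We drop the time index and write $w^+=w_{t+1}$ and $\veps=\veps_{t-1}$. Put
\[
v=1+\rho(w-1)\in[w/2,w],\qquad Y=\frac\rho\kappa\big(2\ip{K\mu}\veps+\|\veps\|_K^2\big),\qquad D=v+Y-w^+ .
\]
Then $v+Y=1+\rho\|x\|_K^2/\kappa$, so $D\ge0$ by \eqref{eq:contract}. Also $\E Y=\rho\tr K/\kappa\le\rho$.

\emph{Step 1: an inactive unit removes one dimension of noise.}
Write $\sigma_j$ for $\sigma_j(\ip\ts x)$. Since $\sigma_j^2\le\ip\ts x\sigma_j$,
\[
\sigma_j^2\le2\ip\ts x\sigma_j-\sigma_j^2\le\ip\ts\mu^2+2\ip\ts\veps\sigma_j .
\]
For $i\ne j$ we have $\E\sigma_i(\ip{\ts_i}x)^2\le\ip{\ts_i}\mu^2+\|\ts_i\|^2$. The matrix $\sum_{i\ne j}k_i\ts_i\theta_i^{\star\top}$ is singular and is dominated by $\rho K$. Computing its trace in an orthonormal basis that contains a null vector, and using $K\succeq I$, gives $\sum_{i\ne j}k_i\|\ts_i\|^2\le\rho(\tr K-1)$. Therefore
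\[
\E\|\sigma(\Ts x)\|_K^2\le\rho V+\rho(\tr K-1)+2\kappa\gamma,
\]
or equivalently,
\begin{equation}\label{eq:deficit}
\E D\ge\rho/\kappa-2\gamma .
\end{equation}

\emph{Step 2: the radial variance.}
Let $\xi=2\rho\ip{K\mu}\veps/\kappa$. Since $V\le\|K\mu\|^2\le\kappa V$, we have $4\rho(v-1)/\kappa\le\E\xi^2\le4v$. Subgaussian moment bounds give $\|\xi\|_{L^4}\le C\tau\sqrt v$ and $\|Y-\xi\|_{L^4}\le C\tau^2$. Hence $\E Y^2\ge\E\xi^2-C\tau^2\sqrt v$ and $\E Y^4\le C\tau^8v^2$. For the event $\mathcal A=\{|Y|\le v^{3/4}\}$, this yields
\begin{equation}\label{eq:variance}
\E[Y^2\one_{\mathcal A}]\ge\E Y^2-v^{-3/2}\E Y^4\ge4\rho v/\kappa-C\tau^8\sqrt v .
\end{equation}

\emph{Step 3: the drift when $w\ge s$ and the time is not active.}
Let $\eta=\kappa v^{-1/4}\le1$. Both $\psi$ and $\Psi''$ are positive combinations of powers $y^{-b}$ with $0<b\le\kappa$. On $[1,v+v^{3/4}]$ they are therefore at least $1-\eta$ times their values at $v$. The function
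\[
R(y)=\Psi(y)-\Psi(v)+\psi(v)(y-v)
\]
is convex and nonnegative. On $\mathcal A$ it satisfies $R(v+Y)\ge\frac{1-\eta}2\Psi''(v)Y^2$ and $R'(v+Y)\le\eta\psi(v)$. Using the tangent at $v+Y$ on $\mathcal A$, and $R\ge0$ off $\mathcal A$, we get
\[
R(w^+)\ge\tfrac{1-\eta}2\Psi''(v)Y^2\one_{\mathcal A}-\eta\psi(v)D .
\]
Taking expectations,
\[
\frac{\E\Psi(w^+)-\Psi(v)}{\psi(v)}\ge-\rho+(1-\eta)\Big(\E D+\frac{\Psi''(v)}{2\psi(v)}\E[Y^2\one_{\mathcal A}]\Big).
\]
We have $v\Psi''(v)/\psi(v)=a+\beta v^{-\beta}/(1+v^{-\beta})\ge a+\beta v^{-\beta}/2$. By \eqref{eq:deficit}, \eqref{eq:variance} and $2a=\kappa-1$, the expression in the large parentheses is at least
\[
\rho+\frac{\rho\beta}\kappa v^{-\beta}-2\gamma-C\kappa\tau^8v^{-1/2}.
\]
This number is at most $2$, so multiplying it by $1-\eta$ lowers it by at most $2\eta$. Thus
\[
\frac{\E\Psi(w^+)-\Psi(v)}{\psi(v)}\ge\frac\beta{2\kappa}v^{-\beta}-2\gamma-C\kappa\tau^8v^{-1/4}\ge\frac\beta{4\kappa}v^{-\beta}.
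\]
In the last step, each subtracted term is at most $\frac\beta{8\kappa}v^{-\beta}$. For the first, this holds because the time is not active. For the second, it follows from $v\ge s/2$ and $\beta\le1/8$. By convexity, $\Psi(v)-\Psi(w)\ge\psi(w)(1-\rho)(w-1)$. Since $v\le w$, we obtain
\begin{equation}\label{eq:quiet}
\E\Psi(w^+)-\Psi(w)\ge\psi(w)\Big[\frac\beta{4\kappa}w^{-\beta}+(1-\rho)(w-1)\Big].
\end{equation}

\emph{Step 4: the remaining times.}
We always have $\E w^+\le v+1$. The tangent at $w$ then gives $\E\Psi(w^+)-\Psi(w)\ge\psi(w)[(1-\rho)(w-1)-1]$. So \eqref{eq:quiet} holds at every time once $2\psi(w)\le4w^{-a}$ is subtracted from its right side.

It remains to note that the right side of \eqref{eq:quiet} is at least $\frac\beta{12\kappa}H_t$. For $w\ge2$, use $w-1\ge w/2$. For $w\le2$, use $(1-\rho)w\le1\le2w^{-\beta}$.
\end{proof}

\begin{lemma}\label{lem:occupation}
Let $I_t=e^{-5LV_t}+w_t^{-a}\one\{t\text{ is active}\}$. If $N\ge\ell\ge1$, then with probability at least $1-4e^{-\ell}$,
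\[
N/B\le H\le B\Big(\sum I_t+\ell\Big).
\]
\end{lemma}

\begin{proof}
Since $N\ge\ell$, Lemma~\ref{lem:energy} applies. By Jensen's inequality,
\[
H\ge n(1-\rho)\Big(\frac{25\tau^2}{1-\rho}\Big)^{1-a}\ge(25\tau^2)^{-a}N .
\]
Lemma~\ref{lem:drift} and Lemma~\ref{lem:mart}(iii) give
\[
H\le B\Big(\sum_{t\text{ active}}w_t^{-a}+\sum_{t:\,w_t<s}w_t^{-a}+\ell\Big).
\]
If $w_t<s$, then $w_t^{-a}\le1\le e^{5L\kappa s}e^{-5LV_t}$. As $s$ depends only on $(\tau,L,\kappa)$, this proves the lemma for general noise.

For standard Gaussian noise, where $5L=10$, we need a sharper argument to get $B\le C^\kappa$. Let $T_i=i+1/20$ and $\phi_i(V)=T_i^{-\kappa/2}e^{-V/(2T_i)}$. For $T>0$, \eqref{eq:contract} and a Gaussian integral give
\[
\E_te^{-V_{t+1}/(2T)}\ge\prod_{i=1}^d\Big(1+\frac{k_i}T\Big)^{-1/2}\exp\Big(-\frac{k_i\mu_{t,i}^2}{2(T+k_i)}\Big)
\ge\Big(1+\frac1T\Big)^{-\kappa/2}e^{-V_t/(2(T+1))},
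\]
where we used $k_i\ge1$ and Bernoulli's inequality. That is, $\E_t\phi_i(V_{t+1})\ge\phi_{i+1}(V_t)$. Let $m=\lceil s\rceil$ and $\Phi_t=\sum_{i=0}^{m-1}(m-i)\phi_i(V_t)\in[0,m^220^{\kappa/2}]$. Then
\[
\E_t\Phi_{t+1}-\Phi_t\ge\sum_{i=1}^m\phi_i(V_t)-m\,20^{\kappa/2}e^{-10V_t}.
\]
If $w_t<s$, take $i=\lceil w_t\rceil\le m$. Then $w_t\le T_i\le3w_t$, so $\phi_i(V_t)\ge(3e)^{-\kappa/2}s^{-1/2}w_t^{-a}$. In the Gaussian case $s\le C\kappa^{16}$. Lemma~\ref{lem:mart}(iii) therefore yields
\[
\sum_{t:\,w_t<s}w_t^{-a}\le C^\kappa\Big(\sum e^{-10V_t}+\ell\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:isometry}}

Let $\ell=\log(6/\delta)$, let $\mathcal S$ be the set of vectors $\theta$ in the statement, and put $G(\theta)=\sum\omega(x_t)g_\theta(x_t)^2$. The left side of the claimed inequality is at least $r^2G(\theta)$.

\emph{The signal.} By Cauchy--Schwarz and Lemma~\ref{lem:moment},
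\[
\E_t[\omega(x_t)g_\theta(x_t)^2]\ge\frac{(\E_tg_\theta(x_t))^2}{\E_t[1/\omega(x_t)]}\ge(12\tau^2)^{-\kappa}\,w_t^{-a+1/8}\,(\E_tg_\theta(x_t))^2 .
\]
Since $w_t^{-a+1/8}\ge e^{-V_t}$, Lemma~\ref{lem:info}(a) shows that this is at least $\zeta^4e^{-5LV_t}/B$. If $t$ is active, Lemma~\ref{lem:info}(b) and $96L\tau^2\beta=1/8$ give
\[
(\E_tg_\theta(x_t))^2\ge\Big(\frac\beta{32\kappa\tau}\Big)^{96L\tau^2}w_t^{-1/8}.
\]
Together, these bounds give $\E_t[\omega(x_t)g_\theta(x_t)^2]\ge\zeta^4I_t/B$.

For $\eta\in(0,1]$, the set $\mathcal S$ contains an $\eta r$-net of size at most $(3/\eta)^d$. Since $\omega(x)\|x\|\le\sqrt\kappa$, the function $G$ is $(2n\sqrt\kappa/r)$-Lipschitz. Apply Lemma~\ref{lem:mart}(i) at each point of the net, and then Lemma~\ref{lem:occupation}. There is a fixed value $B_1$ of $B$, independent of $\eta$, such that with probability at least $1-5e^{-\ell}$ we have $H\ge N/B_1$ and
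\[
\inf_{\theta\in\mathcal S}G(\theta)\ge\frac{\zeta^4H}{B_1}-2\ell-d\log\frac3\eta-2\eta n\sqrt\kappa .
\]
Take $\eta=\zeta^4(1-\rho)^a/(8B_1^2\sqrt\kappa)$. The last term is then $\zeta^4N/(4B_1^2)$. The hypothesis on $N$ makes $2\ell+d\log(3/\eta)$ at most the same amount. Hence $\inf_{\mathcal S}G\ge\zeta^4H/(2B_1)$, and also $\ell\le H$.

\emph{The variance.} Since $a\ge3/2$, we have $2(a-1/8)-1\ge a+\beta$. Therefore
\[
\omega(x)^2\|x\|^2\le\kappa(1+\|x\|^2/\kappa)^{-a-\beta}\le\kappa .
\]
Also $1+\|\mu_t\|^2/\kappa\ge w_t/\|K\|_\op$ and $a+\beta\le\kappa/2$. By Lemma~\ref{lem:moment}, $\E_t[\omega(x_t)^2\|x_t\|^2]\le B\Lambda H_t$. By Lemma~\ref{lem:mart}(i), with probability at least $1-e^{-\ell}$,
\[
\sum\omega(x_t)^2\|x_t\|^2\le B(\Lambda H+\ell).
\]
On the intersection of these events, $N+\Lambda^{-1}\sum\omega(x_t)^2\|x_t\|^2\le BH\le B\zeta^{-4}\inf_{\mathcal S}G$. \qed

\section{Proofs from Section \ref{sec:algorithm}}

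\subsection{Proof of Theorem \ref{thm:main}}

Let $B_0$ be the constant in the conclusion of Theorem~\ref{thm:isometry}, and set
\[
\ell=\log\frac{6d^2}\delta,\qquad
\nu=\tau\sqrt{\frac{d\Lambda\ell}N},\qquad
r=4B_0\zeta^{-4}\nu,\qquad
Z=N+\frac1\Lambda\sum\omega(x_t)^2\|x_t\|^2 .
\]
The hypothesis on $n$ ensures that $r\le1$ and that Theorem~\ref{thm:isometry} applies to each row with failure probability $\delta/(3d)$.

We have $\nabla\mathcal L_j(\ts_j)=-\sum\omega(x_t)\veps_{t,j}x_t$. Apply Lemma~\ref{lem:mart}(ii) to each coordinate and each sign, with $\lambda=\tau^{-1}\sqrt{\ell/(\Lambda N)}$. With probability at least $1-\delta/3$, this gives $\|\nabla\mathcal L_j(\ts_j)\|\le\nu Z$ for all $j$.

Since $0\le\sigma_j'\le1$, all real $y,y'$ satisfy
\[
\int_y^{y'}(\sigma_j(z)-\sigma_j(y))\,dz\ge\int_y^{y'}(\sigma_j(z)-\sigma_j(y))\sigma_j'(z)\,dz=\tfrac12(\sigma_j(y')-\sigma_j(y))^2 .
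\]
The left side is the Bregman divergence of $\Sigma_j$. So on the events above, every feasible $\theta$ with $\|\theta-\ts_j\|=r$ satisfies
\[
\mathcal L_j(\theta)-\mathcal L_j(\ts_j)\ge\frac{\zeta^4r^2}{2B_0}Z-r\nu Z=r\nu Z\ge4\nu^2N>1 .
\]
Suppose that $\|\widehat\theta_j-\ts_j\|\ge r$. The segment from $\ts_j$ to $\widehat\theta_j$ then contains such a $\theta$. By convexity $\mathcal L_j(\theta)\le\mathcal L_j(\ts_j)+1$, a contradiction. Hence
\[
\|\That-\Ts\|_F^2\le dr^2=16B_0^2\tau^2d^2\zeta^{-8}\Lambda\ell/N .
\]
Since $d\le\kappa$, this is the first claim. The second follows from $\mathcal E(\That)\le\|\That-\Ts\|_F^2\cdot\frac1n\sum\|x_t\|^2$ and Lemma~\ref{lem:energy}, which fails with probability at most $2e^{-\ell}\le\delta/3$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use the following two-point bound \citep[Theorem 2.2]{tsybakov}. If two parameters are at distance at least $\epsilon$ and their laws have Kullback--Leibler divergence $\mathrm{KL}$, then under one of them any estimator errs by at least $\epsilon/2$ with probability at least $\frac14e^{-\mathrm{KL}}$. The idea of hiding a small negative row behind positive coordinates follows \citet{knjn}. The new parts are the estimates as $\rho\to1$ and the construction for case (ii).

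In both cases $K=\operatorname{diag}(K_0,1)$. Put $y=K_0^{1/2}x_{1:d-1}$, where $x_{1:d-1}$ denotes the first $d-1$ coordinates of the state. Let $u=(1,\dots,1)/\sqrt{d-1}$, and let $P$ be an orthogonal projection on $\R^{d-1}$, chosen below. Define $\Theta_\epsilon$ by
\[
\Theta_\epsilon x=\big(\rho K_0^{-1/2}Py,\ -\epsilon\ip uy\big).
\]
Then $\|\Theta_\epsilon x\|_K^2\le(\rho^2+\epsilon^2)\|x\|_K^2$, so the Lyapunov condition holds if $\epsilon^2\le\rho(1-\rho)$. Also $\|\Theta_\epsilon-\Theta_0\|_F\ge\epsilon$. For every $\epsilon$,
\[
y_{t+1}=\rho(Py_t)_++\xi_t,\qquad \xi_t\sim\mathcal N(0,K_0),\qquad y_0=0.
\]
By the chain rule, the divergence between the trajectories of $\Theta_0$ and $\Theta_\epsilon$ is $\frac{\epsilon^2}2\sum\E\ip u{y_t}_-^2$. We will prove that
\begin{equation}\label{eq:rare}
\sum\E\ip u{y_t}_-^2\le M\big(3+n(1-\rho)^b\big),
\end{equation}
with $M=26^{d-1}$ in case (i) and some $M=M(\kappa,b)\ge1$ in case (ii).

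Given \eqref{eq:rare}, the divergence is at most $2M\epsilon^2n(1-\rho)^b$. Take
\[
\epsilon^2=\frac{\log(1/(4\delta))}{2Mn(1-\rho)^b}\le\frac{1-\rho}2\le\rho(1-\rho).
\]
Then $\frac14e^{-\mathrm{KL}}\ge\delta$. As $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, the theorem follows for any $c\le1/(24M)$.

\subsubsection{Case (i): independent reflected walks}

Take $P=I$, so that the coordinates of $y_t$ are independent copies of the chain $z_{t+1}=\rho(z_t)_++g_t$ with $g_t\sim\mathcal N(0,1)$. Let $m_t=(z_t)_+$. This is a monotone chain started at its least state, so its law is stochastically non-decreasing in $t$. Hence $\E(z_t)_-$ is non-increasing for $t\ge1$. From $\E m_{t+1}^2\le\rho^2\E m_t^2+1$ we get $\E m_t^2\le\min\{t,1/(1-\rho)\}$. Since $m_t=\rho m_{t-1}+g_{t-1}+(z_t)_-$,
\[
t\,\E(z_t)_-\le\sum_{i=1}^t(\E m_i-\rho\E m_{i-1})=\E m_t+(1-\rho)\sum_{i<t}\E m_i\le\sqrt t+t\sqrt{1-\rho}.
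\]
Next, $\E e^{-z_t}=\sqrt e\,\E e^{-\rho m_{t-1}}\ge\sqrt e\,\E e^{-m_t}$. Together with the identity $e^{-z}=e^{-z_+}+e^{z_-}-1$, this gives
\[
(1-e^{-1/2})\,\E e^{-z_t}\le\E[e^{(z_t)_-}-1]\le5\,\E(z_t)_- .
\]
To see the last inequality, condition on $\rho m_{t-1}=h\ge0$. The ratio of the two expectations is
\[
\int_0^\infty(e^z-1)e^{-hz-z^2/2}dz\Big/\int_0^\infty ze^{-hz-z^2/2}dz .
\]
It is non-increasing in $h$ because $(e^z-1)/z$ is increasing, and at $h=0$ it is at most $\sqrt{2\pi e}<5$.

We conclude that $\E e^{-z_t}\le13(t^{-1/2}+\sqrt{1-\rho})$. Using $z_-^2\le e^{-z}$ for the sum of the coordinates,
\[
\E\ip u{y_t}_-^2\le(\E e^{-z_t})^{d-1}\le26^{d-1}\big(t^{-b}+(1-\rho)^b\big).
\]
Since $b\ge3/2$, summing over $t$ proves \eqref{eq:rare}.

\subsubsection{Case (ii): a thin wedge}

We confine the state to a thin wedge whose walls turn strong transverse noise into outward drift. In this part, $c_1,C_1>0$ denote constants that depend only on $\kappa$ and $b$ and may change from line to line.

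Let $k=\kappa-3$ and $p=2b-2>0$. Choose $\lambda>1$ with $p+1<k/\lambda$. For small $\eta>0$, let $P$ project on the plane spanned by $(1,\eta^2,0)$ and $(1,0,\eta)$. In a suitable orthonormal basis $f_1,f_2$, this plane meets the nonnegative orthant in a wedge $\{z_1f_1+z_2f_2:|z_2|\le\alpha z_1\}$. As $\eta\to0$, we have $f_1\to e_1$, $f_2\to e_3$ and $\alpha\to0$. Define
\[
S(y)=\max_{|v|\le\alpha/\sqrt\lambda}\ip{(1-\lambda v^2/2)f_1+vf_2}{y}.
\]
This function is Lipschitz and positively homogeneous. For small $\eta$, the vectors in the maximum lie in the relative interior of the wedge. They are therefore fixed by $P$ and have strictly positive coordinates. It follows that
\begin{equation}\label{eq:support}
S(y)\ge c_1\|y\|\ \text{ for }y\ge0,\qquad S((Py)_+)\ge S(y)+c_1\|(Py)_-\|\ \text{ for all }y .
\end{equation}

Write $z_i=\ip{f_i}y$. On the open cone $\mathcal O=\{y:|z_2|<\sqrt\lambda\,\alpha z_1\}$ we have $S(y)=z_1+z_2^2/(2\lambda z_1)$. Thus $\nabla S\to e_1$ and $S\nabla^2S\to e_3e_3^\top/\lambda$ uniformly on $\mathcal O$ as $\eta\to0$. Since $p+1<k/\lambda$, we can fix $\eta$ so small that on $\mathcal O$,
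\begin{equation}\label{eq:super}
\tr(K_0\nabla^2S^{-p})=pS^{-p-2}\big[(p+1)\nabla S^\top K_0\nabla S-S\tr(K_0\nabla^2S)\big]\le-c_1S^{-p-2}.
\end{equation}
Every unit vector $y\ge0$ with $Py\ge0$ lies in $\mathcal O$, because $Py\ne0$ by \eqref{eq:support}. By compactness, there is $h>0$ with the following property. If $y\ge0$ is nonzero and $\|(Py)_-\|\le h\|y\|$, then the ball of radius $h\|y\|$ about $y$ lies in $\mathcal O$, and $S\ge c_1\|y\|$ on this ball.

For $r\ge1$ let $\Phi_r=\max\{S,r\}^{-p}$. For $y\ge0$, put $y^+=(P(y+\xi))_+$ with $\xi\sim\mathcal N(0,K_0)$. We claim that there is $r_0\ge1$ such that
\begin{equation}\label{eq:wedge}
\E\Phi_1(y^+)\le\Phi_1(y)-c_1\|y\|^{-2b}\qquad\text{whenever }S(y)\ge r_0 .
\end{equation}
There are two cases.
\begin{itemize}
\item Suppose that $\|(Py)_-\|\le h\|y\|$. By \eqref{eq:support}, $\Phi_1(y^+)\le\Phi_1(y+\xi)$. Expand $S^{-p}$ to second order on the event $\|\xi\|\le h\|y\|$. The remainder has expectation $O(\|y\|^{-p-3})$, and the complementary event contributes $O(e^{-c_1\|y\|^2})$. So \eqref{eq:wedge} follows from \eqref{eq:super}.
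\item Suppose that $\|(Py)_-\|>h\|y\|$. Then \eqref{eq:support} gives $S(y^+)\ge(1+c_1)S(y)-C_1\|\xi\|$. For large $\|y\|$ this implies $\E\Phi_1(y^+)\le(1-c_1)\Phi_1(y)$, which is stronger than \eqref{eq:wedge}.
\end{itemize}

Let $\Phi=\Phi_{r_0}\le\Phi_1$. If $S(y)\ge r_0$, then $\Phi(y)=\Phi_1(y)$. If $S(y)<r_0$, then $\Phi(y)$ is the maximum value of $\Phi$, and $S(y^+)\ge2r_0$ with probability at least $c_1$. Hence
\[
\E\Phi(y^+)\le\Phi(y)-c_1(1+\|y\|)^{-2b}\qquad\text{for all }y\ge0 .
\]
Now let $m_t=(Py_t)_+$ and apply this with $y=\rho m_t$, so that $y^+=m_{t+1}$. Since $\Phi(\rho m)\le\rho^{-p}\Phi(m)$ and $\rho\ge1/2$,
\begin{align*}
\E[\Phi(m_{t+1})\mid m_t]-\Phi(m_t)
&\le-c_1(1+\|m_t\|)^{-2b}+C_1(1-\rho)(1+\|m_t\|)^{2-2b}\\
&\le-\tfrac{c_1}2(1+\|m_t\|)^{-2b}+C_1(1-\rho)^b,
\end{align*}
by Young's inequality. Summing gives $\sum_{t=0}^{n-1}\E(1+\|m_t\|)^{-2b}\le C_1(1+n(1-\rho)^b)$. Finally, $\ip u{\rho m_t}\ge\|m_t\|/(2\sqrt3)$, so Gaussian tails give $\E[\ip u{y_{t+1}}_-^2\mid m_t]\le C_1(1+\|m_t\|)^{-2b}$. This proves \eqref{eq:rare} and the theorem. \qed

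\subsection{Proof of Proposition \ref{prop:necessary}}

(i) There are a coordinate $j$ and a sequence $y_k\downarrow0$ with $\eta_k:=(\sigma_j(y_k)-\sigma_j(-y_k))/y_k\to0$. For $M>0$, $\epsilon=y_k/M$ and $g\sim\mathcal N(0,1)$,
\[
\E\sigma_j(\epsilon g)^2\le\epsilon^2\big(\eta_k^2M^2+\E[g^2\one\{|g|>M\}]\big).
\]
Choosing first $M$ and then $k$ large, we find arbitrarily small $\epsilon$ with $\E\sigma_j(\epsilon g)^2\le\epsilon^2/(8A)$. Compare the matrices $0$ and $\epsilon e_je_i^\top$ for some $i\ne j$. Both are admissible for small $\epsilon$, and under both the variables $x_{t,i}$ are independent standard Gaussians. For $n=\lceil4A/\epsilon^2\rceil$, the divergence is $\frac n2\E\sigma_j(\epsilon g)^2\le1/2$. The two-point bound gives squared error at least $\epsilon^2/4\ge A/n$ with probability at least $\frac14e^{-1/2}>1/8$.

(ii) Let the noise be uniform on $\{-1,1\}^4$. Take the rows
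\[
\ts_1=0,\qquad\ts_2=2e_1,\qquad\ts_3=-2e_1,\qquad\ts_4=-\epsilon(e_2+e_3),\qquad\epsilon\in\{0,1/2\}.
\]
Both matrices satisfy the Lyapunov condition with $K=\operatorname{diag}(16,1,1,1)$ and $\rho=1/2$. For $t\ge2$ we have $x_{t,2}+x_{t,3}\ge2|x_{t-1,1}|-2=0$. For $t=1$, the sum is nonnegative with probability $3/4$. On that event the fourth unit never fires, and the two systems, driven by the same noise, have identical trajectories. The two matrices are at distance $1/\sqrt2>2/3$, so on this event any estimate is at distance at least $1/3$ from one of them. \qed

\end{document}
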